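\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cancel,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\nC}{\mathrel{\cancel{\mathcal{C}}}}
\newcommand{\nD}{\mathrel{\cancel{\mathcal{D}}}}
\newcommand{\wt}{{\rhd}}
\newcommand{\bt}{{\blacktriangleright}}
\newcommand{\tw}{{\lhd}}
\newcommand{\tb}{{\blacktriangleleft}}
\newcommand{\ov}{\overline}
\newcommand{\et}{\ \&\ }

\title{A Short Proof of Correspondence for Clopen-Analytic Inequalities\\
and of Inverse Correspondence for Pure Kracht Formulas}
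\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang showed that every clopen-analytic inequality has a computable first-order correspondent on lattice expansions with subordination, precontact and dual precontact relations. We give a short self-contained proof in the same generality. It approximates along a single directed set, needs no normal form, and yields a correspondent of linear size. The same approximation gives their inverse correspondence theorem, under their assumption that the necessary residuals are in the signature, for the Kracht formulas that we call pure. Some restriction of this kind is needed: we exhibit a Kracht formula in their sense which is equivalent to no set of inequalities. Without purity, our proof gives clopen-analytic inequalities with side conditions.

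\smallskip
\noindent\emph{Keywords:} input/output logic, subordination algebras, canonical extensions, correspondence, Kracht formulas.
\end{abstract}

\section{Introduction}

In input/output logic \cite{MT}, a system of norms is a binary relation between formulas, and a logic is specified by closure rules for that relation. Algebraically, such systems can be treated as subordination relations \cite{wollic}, which also occur in region-based theories of space. Permissions lead in the same way to precontact and dual precontact relations \cite{OP}. Each of these relations induces modal operators with values in the canonical extension of the underlying lattice, called \emph{slanted} operators \cite{DP}. One can therefore ask which modal axioms express first-order properties of the relations, and conversely.

For Boolean subordination algebras this question is studied by De Rudder, Hansoul and Stetenfeld \cite[Section 4]{DHS}, and a list of particular conditions is treated in \cite{OP}. General answers are given by De Domenico et al.\ \cite{main}, for lattice expansions carrying all three kinds of relation (\emph{spd-algebras}). Their Theorem 3.1 computes a first-order correspondent for each clopen-analytic inequality. Their Theorem 6.9 goes back, from a class of first-order sentences modelled on those of Kracht \cite{Kracht}.

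The proofs in \cite{main} approximate each placeholder of an inequality separately, using preservation of arbitrary joins. The inequality must therefore first be distributed and split into \emph{definite} pieces, in which each placeholder occurs once. Variables for closed and open elements are then introduced, interpolated and eliminated again. In the inverse direction, a condition on common ancestors of repeated variables has to be carried through the whole procedure.

We approximate all placeholders at once, along one \emph{directed} set of tuples from the original lattice (Lemma \ref{lem:approx}). Directed joins are preserved by $\vee$ and by terms with repeated variables. So the normal form, the variables for closed and open elements, and the condition on repeated variables all become unnecessary. In the inverse direction, we also replace the case analysis on polarities by one rule, which eliminates variables confined to intervals (Lemma \ref{lem:elim}). We obtain the following.
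\begin{itemize}
\item Correspondence holds for all clopen-analytic inequalities and all spd-algebras, with a correspondent of linear size (Theorem \ref{thm:corr}). This gives \cite[Theorem 3.1]{main} as stated there (Corollary \ref{cor:alba}).
\item Assume, as in \cite{main}, that the signature has the residuals needed to display variables. Then every Kracht formula is equivalent to clopen-analytic inequalities with side conditions, and there are no side conditions if the formula is \emph{pure} (Theorem \ref{thm:inv}). Theorem 6.9 of \cite{main} is stated without purity, and in that form it is false (Example \ref{ex:counter}). Purity ensures that rewriting the antecedent leaves only bounds on variables, which the proof in \cite{main} takes for granted.
\end{itemize}

Apart from the existence of canonical extensions, we prove everything we use. Several ingredients are nevertheless known. Lemma \ref{lem:op} is standard: see \cite[Lemma 4.7]{OP} for its first part, and \cite[Lemma 4.6]{GH} and \cite[Lemma 3.5]{DP} for the second. Treating composites of operators through directed joins is a classical device of canonicity proofs \cite{JT,Ribeiro,Jonsson,GJ}. Reasoning with closed and open formulas follows \cite{SV,DHS}. The translation $T$ and the use of residuals to display variables are taken from \cite{main}, where approximation by lattice elements also appears, as a shortcut in a special case. Our contribution is the argument that combines these ingredients, and the correction of the inverse theorem.

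\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:corr} proves correspondence, and Section \ref{sec:ex} illustrates it. Section \ref{sec:kracht} discusses Kracht formulas and purity, Section \ref{sec:inv} proves inverse correspondence, and Section \ref{sec:concl} contains final remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Canonical extensions}

Lattices are bounded and directed sets are nonempty. In a complete lattice extending a lattice $A$, meets of subsets of $A$ are called \emph{closed} and joins of subsets of $A$ are called \emph{open}. The \emph{canonical extension} $A^\delta$ \cite{GH} is the complete extension of $A$ with two properties. Every element is a join of closed elements and a meet of open elements (\emph{denseness}). If $\bigwedge X\le\bigvee Y$ with $X,Y\subseteq A$, then the same holds for some finite subsets of $X$ and $Y$ (\emph{compactness}). We use compactness in the following form.
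\begin{itemize}
\item[(C)] If $K$ is a down-directed set of closed elements, $O$ is an up-directed set of open elements and $\bigwedge K\le\bigvee O$, then $k\le a\le o$ for some $k\in K$, $a\in A$ and $o\in O$.
\end{itemize}
Indeed, the filter of elements of $A$ above a member of $K$ must meet the ideal of those below a member of $O$. For closed $k,k'$ we have
\begin{equation}\label{eq:join}
k\vee k'=\bigwedge\{a\vee a'\mid k\le a\in A,\ k'\le a'\in A\},
\end{equation}
since by (C) any open element above $k\vee k'$ lies above some such $a\vee a'$. In particular $k\vee k'$ is closed.

\subsection{Spd-algebras and their slanted algebras}

Every $n$-ary operation $h$ below has an \emph{order-type} $\varepsilon_h\in\{1,\partial\}^n$. We order its arguments by $\le_h$, which is $\le$ in the coordinates of type $1$ and $\ge$ in those of type $\partial$. A tuple is \emph{$h$-closed} if its entries of type $1$ are closed and the others are open. The \emph{$h$-open} tuples are defined dually.

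An \emph{spd-algebra} $\HH$ is a lattice $A$ with finitely many operations and relations of the following kinds. Each operation $f\in\F_A$ preserves finite joins in each coordinate, and each $g\in\G_A$ preserves finite meets in each coordinate, with respect to $\le_f$ and $\le_g$. (An operation of both kinds is given two symbols.) For a \emph{subordination} $\prec$, each set $\{b\mid a\prec b\}$ is a filter and each $\{b\mid b\prec a\}$ is an ideal. For the complement $\nC$ of a \emph{precontact} relation, both of the corresponding sets are ideals. For the complement $\nD$ of a \emph{dual precontact} relation, both are filters.

By compactness, a filter consists of all the elements of $A$ above its meet, and dually for ideals. So each relation determines closed elements $\Diamond a,\tw a,\tb a$ or open elements $\blacksquare a,\wt a,\bt a$ by the following conditions on $a,b\in A$:\footnote{These are the equivalences used for the translation in \cite{main}. The table in its Definition 2.6 interchanges the names $\tw$ and $\tb$.}
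\begin{equation}\label{eq:atoms}
\begin{aligned}
\Diamond a\le b&\iff a\prec b\iff a\le\blacksquare b,\\
b\le\wt a&\iff a\nC b\iff a\le\bt b,\\
\tw b\le a&\iff a\nD b\iff \tb a\le b.
\end{aligned}
\end{equation}
Adding these maps to the algebra $A$ gives the \emph{slanted algebra} $\HH^*$. The maps $\Diamond,\blacksquare$ have type $1$, and the triangles have type $\partial$. Let $\F$ consist of $\F_A$, all the maps $\Diamond,\tw,\tb$, \emph{and} $\vee$. Let $\G$ consist of $\G_A$, all the maps $\blacksquare,\wt,\bt$, \emph{and} $\wedge$. If only distributive lattices are considered, we also put $\wedge$ in $\F$ and $\vee$ in $\G$. Then:
\begin{itemize}
\item[(O)] Each $f\in\F$ takes closed values on $A^n$ and preserves binary joins in each coordinate, with respect to $\le_f$. The dual holds for each $g\in\G$.
\end{itemize}
For instance, $\Diamond(a\vee a')$ and $\Diamond a\vee\Diamond a'$ are closed and have the same upper bounds in $A$, so they are equal. The same argument, or its dual, applies to the other slanted maps.

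Each $f\in\F$ is extended to a $\le_f$-monotone map on $A^\delta$ by
\begin{equation}\label{eq:sigma}
f(\ov k)=\bigwedge\{f(\ov a)\mid \ov k\le_f\ov a\in A^n\},\qquad
f(\ov u)=\bigvee\{f(\ov k)\mid \ov k\le_f\ov u\},
\end{equation}
where $\ov k$ ranges over $f$-closed tuples. Each $g\in\G$ is extended dually. These are the usual $\sigma$- and $\pi$-extensions. For $\vee$ and $\wedge$ they give the lattice operations of $A^\delta$, by denseness, \eqref{eq:join} and its trivial analogue for $\wedge$.

\subsection{Clopen-analytic inequalities}

Formulas are built from variables, $\bot$ and $\top$ by the connectives in $\F\cup\G$. \emph{Variables always range over $A$}, while formulas are evaluated in $A^\delta$. We write $\HH^*\models\varphi\le\psi$ if the inequality holds under all assignments. A \emph{clopen term} is a formula without slanted connectives. Its value lies in $A$.

In an inequality $\varphi\le\psi$, the root of $\varphi$ has sign $+$ and the root of $\psi$ has sign $-$. Signs pass from parent to child, and change exactly in the coordinates of type $\partial$. For $f\in\F$ and $g\in\G$, the nodes $+f$ and $-g$ are \emph{Skeleton}, and the nodes $-f$ and $+g$ are \emph{PIA}. An inequality is \emph{analytic} if each branch, read from the root, consists of Skeleton nodes followed by PIA nodes and a leaf. It is \emph{clopen-analytic} if it arises from an analytic one by replacing leaves with clopen terms. This agrees with \cite[Table 1 and Definition 2.11]{main}.

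We define \emph{closed} and \emph{open formulas} together. Clopen terms are both. The formula $f(\ov\theta)$ is closed if the tuple $\ov\theta$ is $f$-closed, and $g(\ov\theta)$ is open if $\ov\theta$ is $g$-open. By \eqref{eq:sigma}, closed formulas have closed values and open formulas have open values. A \emph{Skeleton inequality} (``clopen-Skeleton'' in \cite{main}) has a closed left side and an open right side.

Write $\le^+$ for $\le$ and $\le^-$ for $\ge$. A \emph{bound} of sign $\epsilon$ on a variable $x$ is a Skeleton inequality $x\le^{\epsilon}\theta$. Thus $\theta$ is open if $\epsilon=+$ and closed if $\epsilon=-$. A \emph{system of bounds} $\ov x\le^{\ov\epsilon}\ov\theta$ is a conjunction of bounds $x_i\le^{\epsilon_i}\theta_i$, one for each $x_i$, where no variable of $\ov x$ occurs in $\ov\theta$. We call $\ov x$ \emph{skeletal} in an inequality, with signs $\ov\epsilon$, if every occurrence of each $x_i$ has sign $\epsilon_i$ and has only Skeleton ancestors. There may be any number of such occurrences.

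The clopen-analytic inequalities are exactly those of the form
\begin{equation}\label{eq:shape}
E[\ov\theta/\ov x],
\end{equation}
where $E$ is a Skeleton inequality, $\ov x$ is skeletal in $E$ with signs $\ov\epsilon$, and $\ov x\le^{\ov\epsilon}\ov\theta$ is a system of bounds. Indeed, up to clopen leaves, the positive PIA trees are the open formulas and the negative ones are the closed formulas. So we obtain \eqref{eq:shape} by cutting each branch of the underlying analytic inequality at its first non-Skeleton node, if any, and putting a fresh variable at each cut. Conversely, all nodes of $E$ outside its $\ov x$-free clopen subterms are Skeleton nodes or variables of $\ov x$, so \eqref{eq:shape} is clopen-analytic.

\section{Correspondence}\label{sec:corr}

An \emph{atom} is a first-order formula $s\le t$, $s\prec t$, $s\nC t$ or $s\nD t$, with $s,t$ clopen terms. We identify atoms with the inequalities given by \eqref{eq:atoms}. In particular, $f(\ov y)\le t$ and $t\le g(\ov y)$ are atoms for all $f\in\F$ and $g\in\G$. Translate Skeleton inequalities into first-order formulas by the first applicable clause below, where the quantified variables are fresh and $T$ acts on a conjunction conjunct by conjunct:
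\begin{align*}
T(s\le t)&:= s\le t,\\
T(f(\ov\theta)\le t)&:=\exists\ov y\,\bigl(f(\ov y)\le t\et T(\ov\theta\le_f\ov y)\bigr),\\
T(t\le g(\ov\theta))&:=\exists\ov y\,\bigl(t\le g(\ov y)\et T(\ov y\le_g\ov\theta)\bigr),\\
T(\varphi\le\psi)&:=\exists y\,\bigl(T(\varphi\le y)\et T(y\le\psi)\bigr).
\end{align*}

\begin{theorem}\label{thm:corr}
Let $E[\ov\theta/\ov x]$ be a clopen-analytic inequality in the variables $\ov v$, written as in \eqref{eq:shape}. For every spd-algebra $\HH$,
\[
\HH^*\models E[\ov\theta/\ov x]\quad\text{iff}\quad
\HH\models\forall\ov v\,\forall\ov x\,\bigl(T(\ov x\le^{\ov\epsilon}\ov\theta)\Rightarrow T(E)\bigr).
\]
\end{theorem}

Each node of $E$ and $\ov\theta$ contributes a bounded number of symbols, so the correspondent has linear size. The proof needs two lemmas.

\begin{lemma}\label{lem:op}
The following hold for each $f\in\F$, and their duals hold for each $g\in\G$.
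\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\ov k$ is $f$-closed and $o$ is open, then $f(\ov k)\le o$ iff $f(\ov a)\le o$ for some $\ov a\in A^n$ with $\ov k\le_f\ov a$.
\item On $A^\delta$, the map $f$ preserves nonempty joins in each coordinate, with respect to $\le_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (O), the meet in \eqref{eq:sigma} is a down-directed meet of closed elements. Apply (C).

(b) Denseness and compactness are self-dual, so we may write the proof as if all coordinates had type $1$. We consider the first coordinate. Let $U\ne\varnothing$, and let $o$ be open with $f(u,\ov w)\le o$ for all $u\in U$. By monotonicity, denseness and \eqref{eq:sigma}, it suffices to show that $f(k,\ov l)\le o$ for all closed $k\le\bigvee U$ and $\ov l\le\ov w$. Put
\[
I=\{a\in A\mid f(a,\ov b)\le o\text{ for some }\ov b\in A^{n-1}\text{ with }\ov l\le\ov b\}.
\]
If $\ov b,\ov b'$ witness $a,a'\in I$, then $\ov b\wedge\ov b'$ witnesses $a\vee a'\in I$, by (O). By (a), every closed element below a member of $U$ lies below a member of $I$. Hence $I$ is directed and $k\le\bigvee U\le\bigvee I$. By (C), $k\le a$ for some $a\in I$, and so $f(k,\ov l)\le o$.
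\end{proof}

\begin{lemma}[Directed approximation]\label{lem:approx}
Let $\ov x$ be skeletal in an inequality $E$ with signs $\ov\epsilon$, and let $\ov x\le^{\ov\epsilon}\ov\theta$ be a system of bounds. Under every assignment of the other variables,
\[
E[\ov\theta/\ov x]\quad\text{iff}\quad\forall\ov x\,(\ov x\le^{\ov\epsilon}\ov\theta\Rightarrow E).
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of tuples $\ov a$ from $A$ with $\ov a\le^{\ov\epsilon}\ov\theta$. It is a product of ideals (sign $+$) and filters (sign $-$), so it is directed by $\le^{\ov\epsilon}$. We claim that for each subformula $\chi$ of $E$ of sign $+$, the value $\chi(\ov a)$ increases along $D$ and
\[
\chi(\ov\theta)=\bigvee_{\ov a\in D}\chi(\ov a),
\]
and that the dual holds for sign $-$.

This is trivial if $\chi$ contains no $x_i$. For $\chi=x_i$ it holds because $\theta_i$ is open if $\epsilon_i=+$ and closed if $\epsilon_i=-$. Otherwise the root of $\chi$ is a Skeleton node, say $\chi=f(\chi_1,\dots,\chi_n)$ with sign $+$. By induction, the tuple $(\chi_j(\ov a))_j$ increases in $\le_f$ and has join $(\chi_j(\ov\theta))_j$ in that order. By Lemma \ref{lem:op}(b), $\chi(\ov\theta)$ is the join of the elements $f(\chi_1(\ov a^1),\dots,\chi_n(\ov a^n))$ with $\ov a^1,\dots,\ov a^n\in D$. Each of them lies below $\chi(\ov a)$, for any upper bound $\ov a\in D$ of the $\ov a^j$. This proves the claim.

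Let $E$ be $\varphi\le\psi$. By the claim, $E[\ov\theta/\ov x]$ holds iff $\varphi(\ov a)\le\psi(\ov b)$ for all $\ov a,\ov b\in D$. The instances with $\ov a=\ov b$ imply the others, since for an upper bound $\ov c\in D$ of $\ov a,\ov b$ they give $\varphi(\ov a)\le\varphi(\ov c)\le\psi(\ov c)\le\psi(\ov b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Each clause of $T$ is an equivalence under every assignment: the second and third by Lemma \ref{lem:op}(a), and the fourth by (C). By induction, every Skeleton inequality is equivalent to its translation. Now apply Lemma \ref{lem:approx}.
\end{proof}

Theorem 3.1 of \cite{main} names a particular correspondent, which we recover as follows.

\begin{corollary}\label{cor:alba}
For every clopen-analytic inequality $J$ and every spd-algebra $\HH$, we have $\HH^*\models J$ iff $\HH\models\mathsf{FLAT}(\mathsf{ALBA}(J))^\tau$, where the latter is the output of Steps 1--6 of \cite[Section 3]{main}.
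\end{corollary}

\begin{proof}
Step 1 distributes connectives over binary joins and meets, which is sound by Lemma \ref{lem:op}(b). It then splits joins on the left and meets on the right. This replaces $J$ by an equivalent finite set of inequalities of the form \eqref{eq:shape}. For each of them, the other steps output a prenex form of the sentence in Theorem \ref{thm:corr}, with two differences. Bounds $x\le\bigwedge_j\gamma_j$ and $\bigvee_j\delta_j\le x$ are split into conjuncts, and a later clause of $T$ is sometimes used where an earlier one applies. Both changes preserve equivalence.
\end{proof}

\section{Example}\label{sec:ex}

For $\Diamond(\blacksquare p\vee\wt p)\le\blacksquare\Diamond p$, take $E$ to be $\Diamond(x_1\vee x_2)\le\blacksquare x_3$, with the bounds $x_1\le\blacksquare p$, $x_2\le\wt p$ and $\Diamond p\le x_3$. After we drop the witnesses that monotonicity makes redundant, Theorem \ref{thm:corr} gives
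\[
\forall p\,\forall\ov x\,\bigl(x_1\prec p\et p\nC x_2\et p\prec x_3\Rightarrow\exists y\,(x_1\vee x_2\prec y\et y\prec x_3)\bigr).
\]
The join stays in place, which can save a great deal. On distributive lattices, the normal form of \cite{main} splits $\bigwedge_{i=1}^n(\Diamond p_i\vee\Diamond q_i)\le r$ into $2^n$ inequalities, whereas our correspondent has size $O(n)$.

\section{Kracht formulas}\label{sec:kracht}

The sign of an occurrence in an atom, and whether its ancestors are Skeleton, do not depend on which reading in \eqref{eq:atoms} is chosen. An occurrence is \emph{displayable} if all its ancestors are Skeleton, and the signature contains the residual, in the coordinate leading to the occurrence, of each non-slanted ancestor other than $+\vee$ and $-\wedge$. The requirement on residuals is made in \cite{main} in the footnote preceding Lemma 5.1.

Here the \emph{residual} of $f$ in a coordinate $i$ of type $1$ is an operation $f^\sharp\in\G_A$ such that, in all the algebras considered,
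\[
f(\ov a)\le w\iff a_i\le f^\sharp(\ov a[w/i])\qquad(\ov a\in A^n,\ w\in A),
\]
where $\ov a[w/i]$ has $w$ in place of $a_i$. For type $\partial$, we have $f^\sharp\in\F_A$ and the right-hand inequality is reversed. In both cases the order-type of $f^\sharp$ gives each argument the same sign in the two inequalities. Residuals of $g$ are dual.

A \emph{restricted quantifier} is $(\exists\ov y:\rho)\,\Phi:=\exists\ov y\,(\rho\et\Phi)$ or $(\forall\ov y:\rho)\,\Phi:=\forall\ov y\,(\rho\Rightarrow\Phi)$, where $\rho$ is an atom $z\le g(\ov y)$ or $f(\ov y)\le z$. The \emph{restricting variable} $z$ is quantified further out. We allow $f$ or $g$ to be the identity, so that $z\le y$ and $y\le z$ are included. No variable is quantified twice.

\begin{definition}\label{def:kracht}
A \emph{Kracht formula} is a sentence
\[
\forall\ov v\,\forall\ov x\,(\forall\ov c_1:\rho_1)\cdots(\forall\ov c_m:\rho_m)\,
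\bigl(\eta\Rightarrow(\exists\ov d_1:\sigma_1)\cdots(\exists\ov d_n:\sigma_n)\,\zeta\bigr),
\]
where $\eta$ and $\zeta$ are conjunctions of atoms and, writing $\ov c$ and $\ov d$ for all the $\ov c_j$ and all the $\ov d_j$:
\begin{enumerate}[label=(K\arabic*),leftmargin=3.5em]
\item the restricting variable of each $\rho_j$ is in $\ov x$ or $\ov c$, and no variable of $\ov c$ occurs to the right of $\Rightarrow$;
\item $\ov x$ is skeletal, with the same signs $\ov\epsilon$, in all atoms, including the $\rho_j$ and $\sigma_j$;
\item each atom of $\eta$ has exactly one occurrence of a variable from $\ov x,\ov c$, each atom of $\zeta$ has at most one occurrence of a variable from $\ov d$, and these occurrences are displayable.
\end{enumerate}
It is \emph{pure} if, in addition:
\begin{enumerate}[label=(P\arabic*),leftmargin=3.5em]
\item each variable of $\ov c$ has a single sign in all its occurrences in $\eta$ and as a restricting variable;
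\item in $\eta$, no node $+\vee$ or $-\wedge$ lies above a variable from $\ov x,\ov c$.
\end{enumerate}
\end{definition}

The Kracht formulas of \cite[Definition 5.2]{main} satisfy (K1)--(K3), with $\ov x=(\ov a,\ov b)$. (That $\ov c$ is confined to the antecedent is part of the description of these variables in \cite{main}, and is presupposed by item 9 of that definition.) We do not need its conditions on the signs of $\ov d$ or on common ancestors. Condition (P1) is items 5 and 6 of that definition for $\ov c$, required also of variables absent from $\eta$. Condition (P2) is new. Neither addition can be omitted.

\begin{example}\label{ex:counter}
The sentences
\begin{gather*}
\forall x\,(x\vee\top\prec\bot\Rightarrow x\le\bot),\\
\forall x\,(\forall c:x\le c)(\forall c':c'\le c)(\forall c'':c\prec c'')\,(\top\le c'\et c''\le\bot\Rightarrow x\le\bot)
\end{gather*}
satisfy \cite[Definition 5.2]{main} as written. The first violates only (P2), and the second only (P1). Both are equivalent to $\top\prec\bot\Rightarrow\top\le\bot$.

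Let $\HH_1$ be the Boolean algebra $2\times2$, with $(p,q)\prec(p',q')$ iff $p\le p'$. Let $\HH_2$ be $2$ with the total relation. The sentences hold in $\HH_1$ and fail in $\HH_2$. Finite lattices are their own canonical extensions. In $\HH_1^*$ we have $\Diamond(p,q)=(p,0)$ and $\blacksquare(p,q)=(p,1)$, while in $\HH_2^*$ we have $\Diamond q=0$ and $\blacksquare q=1$. The second projection is thus a surjective homomorphism $\HH_1^*\to\HH_2^*$, and it preserves the validity of every inequality. So neither sentence is equivalent to a set of inequalities.
\end{example}

In the first sentence, displaying $x$ leaves the conjunct $\top\prec\bot$ behind. Such conjuncts are listed in \cite[Lemma 6.2]{main} but are lost in \cite[Proposition 6.5]{main}. We keep them as side conditions.

\section{Inverse correspondence}\label{sec:inv}

\begin{theorem}\label{thm:inv}
Let $\chi$ be a Kracht formula, in a signature with the residuals required by \textup{(K3)}. One can compute a finite conjunction $\Gamma$ of clopen-analytic inequalities and a finite conjunction $\Sigma$ of Skeleton inequalities such that, for every spd-algebra $\HH$,
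\[
\HH\models\chi\quad\text{iff}\quad\HH^*\models\forall\ov v\,(\Sigma\Rightarrow\Gamma).
\]
If $\chi$ is pure, then $\Sigma$ is empty, so that $\HH\models\chi$ iff $\HH^*\models\Gamma$.
\end{theorem}

We turn atoms into bounds, eliminate the restricted quantifiers, and read Lemma \ref{lem:approx} from right to left.

\begin{lemma}[Display]\label{lem:display}
Let $y$ occur once in an atom, displayably and with sign $\epsilon$. The atom is equivalent to the conjunction of a bound $y\le^\epsilon\theta$, with $\theta$ free of $y$, and of one $y$-free Skeleton inequality for each node $+\vee$ or $-\wedge$ above $y$. No new variables appear, and skeletal variables stay skeletal with the same signs.
\end{lemma}

\begin{proof}
By \eqref{eq:atoms}, the atom is a Skeleton inequality $s\le\psi$ or $\varphi\le s$, with $y$ in the clopen term $s$. We use induction on $s$ for all such inequalities, and by duality we treat $s\le\psi$. If $s=y$, we are done. If $s=s_1\vee s_2$, split the inequality and continue with the part containing $y$. Otherwise $s=f(\ov s)$, with $y$ in $s_i$, and the residual $f^\sharp$ is available. If $\varepsilon_f(i)=1$, then
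\[
f(\ov s)\le\psi
\iff\exists w\,\bigl(w\le\psi\et s_i\le f^\sharp(\ov s[w/i])\bigr)
\iff s_i\le f^\sharp(\ov s[\psi/i]).
\]
The first equivalence is residuation in $A$, with witness $w=f(\ov s)$. The second is Lemma \ref{lem:op}(a) for $f^\sharp$, together with monotonicity. If $\varepsilon_f(i)=\partial$, reverse the two inequalities whose left side is $s_i$. This step exchanges the Skeleton node $f$ for the Skeleton node $f^\sharp$ and changes no other sign. Continue with $s_i$.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Let $z\in A$, let $\lambda_1,\dots,\lambda_n$ be closed and let $\mu_1,\dots,\mu_n$ be open. For $g\in\G$, put $\theta_i=\mu_i$ if $\varepsilon_g(i)=1$ and $\theta_i=\lambda_i$ otherwise. Then
\[
\exists\ov y\,\bigl(z\le g(\ov y)\et\ov\lambda\le\ov y\le\ov\mu\bigr)
\quad\text{iff}\quad z\le g(\ov\theta)\et\ov\lambda\le\ov\mu.
\]
The dual holds for $f(\ov y)\le z$, with $\lambda_i$ and $\mu_i$ exchanged in the definition of $\theta_i$.
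\end{lemma}

\begin{proof}
From left to right, use monotonicity. Conversely, Lemma \ref{lem:op}(a) gives $\ov a\le_g\ov\theta$ in $A^n$ with $z\le g(\ov a)$, and (C) gives $e_i\in A$ with $\lambda_i\le e_i\le\mu_i$. Take $y_i=a_i\vee e_i$ if $\varepsilon_g(i)=1$, and $y_i=a_i\wedge e_i$ otherwise. Then $\ov\lambda\le\ov y\le\ov\mu$ and $\ov a\le_g\ov y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
By (K1), $\chi$ is equivalent to $\forall\ov v\,\forall\ov x\,(P\Rightarrow Q)$, where
\[
P=(\exists\ov c_1:\rho_1)\cdots(\exists\ov c_m:\rho_m)\,\eta,\qquad
Q=(\exists\ov d_1:\sigma_1)\cdots(\exists\ov d_n:\sigma_n)\,\zeta.
\]
Apply Lemma \ref{lem:display} to the occurrences named in (K3). Then $\eta$ and $\zeta$ become conjunctions of Skeleton inequalities with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each conjunct in $P$ has only variables from $\ov v$, or is a bound $y\le^\epsilon\theta(\ov v)$ with $y$ in $\ov x$ or $\ov c$.
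\item Each conjunct in $Q$ is free of $\ov d$, or is a bound $y\le^\epsilon\theta$ with $y$ in $\ov d$ and $\theta$ free of $\ov d$.
\item In each conjunct, $\ov x$ is skeletal with signs $\ov\epsilon$.
\end{enumerate}

Consider the innermost quantifier of $P$ or $Q$, say $(\exists\ov y:z\le g(\ov y))$; the other case is dual. Let $\lambda_i$ be the join of the formulas bounding $y_i$ from below, and $\mu_i$ the meet of those bounding it from above, with $\bot$ and $\top$ for the empty join and meet. These are a closed and an open formula. By Lemma \ref{lem:elim}, we may replace the quantifier and all the bounds on $\ov y$ by the Skeleton inequalities
\[
z\le g(\ov\theta)\qquad\text{and}\qquad\lambda_i\le\mu_i\ \text{ for each }i.
\]
We omit $\lambda_i\le\mu_i$, as trivial, unless $y_i$ has bounds of both signs. Properties (i) and (ii) persist, since $z\le g(\ov\theta)$ is a bound on $z$. So does (iii), since $z$, $\lambda_i$ and $\mu_i$ keep their signs and all the new nodes ($+\vee$, $-\wedge$, $-g$) are Skeleton. Repeat until no restricted quantifier is left.

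Now $Q$ is a conjunction of Skeleton inequalities $E_j(\ov v,\ov x)$ satisfying (iii). In $P$, merge the bounds on each $x_i$ into one by a meet or a join, as above. Then $P$ has the form $\Sigma(\ov v)\et\ov x\le^{\ov\epsilon}\ov\beta(\ov v)$. By Lemma \ref{lem:approx}, $\chi$ is equivalent to $\forall\ov v\,(\Sigma\Rightarrow\Gamma)$, where $\Gamma$ is the conjunction of the $E_j[\ov\beta/\ov x]$. These have the form \eqref{eq:shape}, so they are clopen-analytic.

If $\chi$ is pure, then by (P2) displaying in $\eta$ produces only bounds. By (P1), no variable of $\ov c$ ever has bounds of both signs. So nothing enters $\Sigma$.
\end{proof}

\begin{remark}
Let $\chi$ be pure and satisfy \cite[Definition 5.2]{main}. The procedure $\mathsf{Kracht}$ of \cite[Section 6]{main} makes the same displays and substitutions as above, with three differences. It distributes and splits, which is sound by Lemma \ref{lem:op}(b). It discards $z\le g(\ov\theta)$ when some $\theta_i$ is an empty meet or join, and dually; its restrictions use only operations that preserve empty meets in each coordinate, so in that case $g(\ov\theta)=\top$. Finally, it leaves a variable $x_i$ without bounds in place where we substitute $\top$ or $\bot$, which is equivalent by Lemma \ref{lem:approx}. Hence $\mathsf{Kracht}(\chi)$ and $\Gamma$ are valid in the same slanted algebras.
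\end{remark}

\begin{example}
Let $f\in\F_A$ have order-type $(1,1)$. The sentence
\[
\forall v\,\forall a\,\forall b\,\bigl(a\prec v\et v\prec b\Rightarrow(\exists d_1d_2:f(d_1,d_2)\le b)\,(a\prec d_1\et a\prec d_2)\bigr)
\]
is pure, and is a Kracht formula in the sense of \cite{main}. Its antecedent is $a\le\blacksquare v\et\Diamond v\le b$, and Lemma \ref{lem:elim} turns its consequent into $f(\Diamond a,\Diamond a)\le b$. No splitting separates the two occurrences of $a$, so an approximation lemma for single occurrences does not apply. Lemma \ref{lem:approx} gives the axiom $f(\Diamond\blacksquare v,\Diamond\blacksquare v)\le\Diamond v$ at once.
\end{example}

\section{Conclusions}\label{sec:concl}

Both theorems rest on Lemma \ref{lem:approx}, which accounts for the universally quantified variables $\ov x$. Compactness accounts for the remaining auxiliary variables. The proof of correspondence uses only property (O) and the fact that $f(\ov y)\le t$ and $t\le g(\ov y)$ are atoms. It therefore applies unchanged to slanted operations of any arity that satisfy (O), once these inequalities are taken as the basic relations. Binary slanted operations are used in normative reasoning in \cite{NI}.

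Purity is a sufficient syntactic condition for a Kracht formula to be equivalent to inequalities. We have not determined which impure Kracht formulas have this property.

\end{document}
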